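# Gaussian Differential Privacy Is Not Captured by Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine whether every mechanism satisfying Gaussian differential privacy (GDP) can be built, at a constant-factor cost, from adaptive queries answered with Gaussian noise. It cannot. We consider the task of releasing a hyperplane that passes near an input $x\in\mathbb R^d$, with privacy measured in the Euclidean metric. The optimal error is $\Theta(1/(\mu\sqrt d))$ under $\mu$-GDP, but $\Theta(1/(\mu\sqrt{\log d}))$ for Gaussian queries with the same budget, however many rounds and output coordinates they use. The worst-case cost of simulation is therefore $\sqrt d$, up to a factor $\sqrt{\log d}$. The lower bound follows from a theorem of independent interest: weak adaptive Lipschitz measurements of a Gaussian vector leave its posterior variance almost unchanged in every direction at once. We also give separations for two discrete neighbour relations.

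## 1 Introduction

Gaussian noise is a basic tool for both private learning and certified robustness (Lecuyer et al., 2019; Cohen et al., 2019). In both settings it guarantees that the probit of the probability of any event changes slowly with the input. This property, Gaussian differential privacy, is preserved by adaptive composition and post-processing (Dong et al., 2022).

There is evidence for a converse. On any two neighbouring inputs, a GDP mechanism is a post-processing of a Gaussian one, although the post-processing depends on the pair (Dong et al., 2022). A mechanism that outputs a bit with mean $p(x)$ is reproduced exactly by adding standard Gaussian noise to the probit of $p(x)$ and taking the sign. Steinke (2025) asked whether Gaussian queries can replace the exponential mechanism in private selection, and Leeman and Manurangsi (2025) showed that they nearly can.

To our knowledge, the general form of this question has remained unanswered. Can every GDP mechanism be assembled from Gaussian queries? Or do some tasks become harder when we insist on obtaining the guarantee in this way?

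We show that some tasks become harder by a factor polynomial in the dimension. Our example asks for an estimate of one linear projection of the input, in a direction that the algorithm chooses. This freedom makes the lower bound difficult. A Cramér–Rao argument handles a direction fixed in advance (Gill and Levit, 1995), but an algorithm may choose its direction after seeing the noise. We prove that doing so gains only a factor $\sqrt{\log d}$.

Our contributions are the optimal error for this task in both models, the resulting cost of simulation, and a description of the posterior left by arbitrary adaptive Gaussian queries. We then treat discontinuous queries and datasets of bits.

## 2 Background

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, $\gamma=N(0,I_d)$, and $\Phi$ is the standard normal distribution function. We write $\nu(h)=\int h\,d\nu$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

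### 2.1 Gaussian Differential Privacy

A mechanism assigns an output law $P_x$ to each input $x$. It is $\mu$-GDP for a neighbour relation if
$$P_{x'}(A)\le\Phi\big(\Phi^{-1}(P_x(A))+\mu\big)$$
for all neighbours $x,x'$ and events $A$.

A mechanism on $\mathbb R^d$ is *Euclidean $\mu$-GDP* if this holds for all $x,x'$ with $\mu|x-x'|$ in place of $\mu$. This is the property from which randomized smoothing derives its certified radius (Cohen et al., 2019; Salman et al., 2019).

### 2.2 Gaussian Queries

Answering a query $f$ of sensitivity $\Delta$ with $f(x)+N(0,I)$ is $\Delta$-GDP. Squared sensitivities add under composition, even when they are chosen adaptively (Smith and Thakurta, 2022). This accounting underlies adaptive randomized smoothing (Lyu et al., 2024) and Steinke's question. Asi et al. (2026) study private selection through federated interfaces.

### 2.3 Localization

Stochastic localization studies a measure through its posteriors under noisy linear observations (Eldan, 2013; Chen and Eldan, 2022). We borrow its control of the covariance process by third moments, and the trickle-down principle of Anari et al. (2024). We apply the latter to the resampling chain of Lee et al. (2021).

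Our posteriors need not be log-concave, so we use Poincaré inequalities with an additive error (Röckner and Wang, 2001). The closest precedent is Huang et al. (2025), who derive such inequalities for spin glasses from high-probability covariance bounds. Here the observations are nonlinear, adaptive and otherwise arbitrary, and the two kinds of bound must be proved together.

## 3 Simulation by Gaussian Queries

### 3.1 Gaussian Protocols

**Definition 3.1.** A *Gaussian protocol with budget $B$* runs for a fixed finite number of rounds. In round $i$ it uses a random seed and the earlier answers to choose a $\Delta_i$-Lipschitz map $f_i:\mathbb R^d\to\mathbb R^k$. It receives $f_i(x)+N(0,I_k)$, with fresh noise. We require $\sum_i\Delta_i^2\le B^2$ on every run. The output is any measurable function of the seed and the answers.

Every such protocol is Euclidean $B$-GDP. We place no bound on $k$, the number of rounds or the computation. The definition includes any network that adds Gaussian noise after a Lipschitz encoder and then applies an arbitrary decoder.

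### 3.2 A Separating Task

In the *hyperplane task*, the output is a unit vector $u$ and a number $b$. It *succeeds at accuracy $\alpha$* if $|u\cdot x-b|\le\alpha$.

**Theorem 1.** *Let $\mu,B>0$.*

*(a) Some Euclidean $\mu$-GDP mechanism $M_\mu$ succeeds at accuracy $C/(\mu\sqrt d)$ with probability at least $3/4$ on every input. None succeeds at accuracy $c/(\mu\sqrt d)$ with probability at least $1/2$ on every input.*

*(b) Some two-round Gaussian protocol with budget $B$ succeeds at accuracy $C/(B\sqrt{\log d})$ with probability at least $3/4$ on every input. For every Gaussian protocol with budget $B$ and every $\alpha>0$, there is an input on which the probability of success at accuracy $\alpha$ is at most*
$$C\big(\alpha B\sqrt{\log d}\big)^{1/2}+d^{-2}.$$

The proof is in Appendix B. The mechanism $M_\mu$ adds Laplace noise to a random projection. It uses the familiar fact that random projections have small typical sensitivity, as in Zhang et al. (2024). The main claim is the lower bound in (b).

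**Corollary.** *A Gaussian protocol that is within total variation distance $1/4$ of $M_\mu$ on every input has budget at least $c\mu\sqrt{d/\log d}$. Conversely, every Euclidean $\mu$-GDP mechanism can be simulated within distance $\delta$ using budget $\mu\sqrt d/\delta$.*

*Proof.* The first claim follows from Theorem 1. For the second, use one query to obtain $x+N(0,B^{-2}I)$, and run the mechanism on it. GDP gives $\mathrm{TV}(P_x,P_{x'})\le\mu|x-x'|$, so the error is at most $\mu\sqrt d/B$. ∎

### 3.3 Characterizing the Posterior

A successful protocol concentrates its posterior near a hyperplane. The following result rules this out.

**Theorem 2.** *Let $0<\varepsilon\le1/2$, $\ell\ge C\log d$ and $B\le c\varepsilon/\sqrt\ell$. Run a Gaussian protocol with budget $B$ on $X\sim\gamma$, and let $\pi$ be the posterior given the seed and all answers. With probability at least $1-e^{-\ell}$,*
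$$\|\operatorname{Cov}\pi-I\|\le\varepsilon,$$
*and every $1$-Lipschitz function $\varphi$ satisfies*
$$\sqrt{\operatorname{Var}_\pi\varphi}\le\sqrt{e^\varepsilon\,\pi(|\nabla\varphi|^2)}+e^{-\ell}.$$

The proof, in Appendix A, is an induction on the width of the prior. A Poincaré inequality at one width controls the covariance at that width. This nearly gives a Poincaré inequality at the next larger width, except that the posterior might split into almost disconnected pieces. We exclude such a split by following the mass outside the main piece through time. It starts at zero and is almost a supermartingale.

At $B\asymp1/\sqrt{\log d}$, a protocol can learn on the order of $d/\log d$ bits about $X$. The theorem therefore covers posteriors that are very far from the prior in total variation.

## 4 Discrete Neighbour Relations

We now let $\Delta_i$ bound $|f_i(x)-f_i(x')|$ only over neighbouring inputs, as is usual in differential privacy.

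**Discontinuous queries do not restore simulation.** Call $x,x'\in\mathbb R^d$ neighbours if $|x-x'|\le1$. This models access to an aggregated vector of unit sensitivity. The mechanism $M_\mu$ is $\mu$-GDP for this relation.

**Theorem 3.** *Fix $\mu>0$. For all sufficiently large $d$, a Gaussian protocol for this relation that is within total variation distance $1/4$ of $M_\mu$ on every input has budget at least $\frac17\sqrt{\log d}$.*

Thus no budget depending only on $\mu$ suffices. The proof is in Appendix C.

**Exact simulation also fails for datasets of bits.** Call $x,x'\in\{\pm1\}^n$ neighbours if they differ in one entry.

**Theorem 4.** *For infinitely many $n$, there are $\mu>0$ and a $\mu$-GDP mechanism on $\{\pm1\}^n$ whose exact simulation requires budget at least $c\mu(\log n)^{1/4}$.*

The proof is in Appendix D. This result is weaker than the others, since it concerns exact simulation and uses $\mu=O(n^{-2})$.

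## 5 Conclusion

Adaptive Gaussian queries do not capture Gaussian differential privacy, even up to constants. In the Euclidean metric they lose a factor of order $\sqrt{d/\log d}$ on the hyperplane task, and a factor of order $\sqrt d$ suffices to simulate any mechanism to constant accuracy. We have not closed the gap between these two factors. We also do not know whether Theorem 4 extends to constant $\mu$ and constant simulation error.

## Appendix A: The Posterior of a Gaussian Protocol

### A.1 Continuous Time

A *$\kappa$-protocol* consists of a filtered probability space $(\Omega,(\mathcal F_t)_{t\le1},P_0)$, a Brownian motion $Z$ in $\mathbb R^k$, and progressively measurable $\kappa$-Lipschitz maps $f_t$ with $f_t(0)=0$. Set
$$L_t(x)=\exp\Big(\int_0^tf_s(x)\cdot dZ_s-\tfrac12\int_0^t|f_s(x)|^2ds\Big),\qquad P_x=L_1(x)P_0.$$
Under $P_x$, the process $Z$ has drift $f_t(x)$. We work under the joint law $\gamma(dx)P_x(d\omega)$. The posterior of $X$ given $\mathcal F_t$ is $\pi_t\propto L_t\gamma$.

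A protocol from Definition 3.1 becomes a $B$-protocol as follows. Put the seed in $\mathcal F_0$. In round $i$, observe $(B/\Delta_i)(f_i-f_i(0))$ for time $\Delta_i^2/B^2$, skipping constant queries. Use the zero query for any time left over. The normalized increments give the original answers, and $L_1$ depends only on these and the seed. Hence $\pi_1=\pi$.

We use two operations on protocols.

- **Stopping.** Setting the queries to zero after time $t$ gives a $\kappa$-protocol with final posterior $\pi_t$.
- **Zooming.** Let $Y=X+\xi$ with independent $\xi\sim\gamma$. Given $Y=y$, the vector $\sqrt2(X-y/2)$ has law $\gamma$. It is observed by a $(\kappa/\sqrt2)$-protocol, with reference law $P_{y/2}$ and queries $x\mapsto f_t(y/2+x/\sqrt2)-f_t(y/2)$.

Let $\mathcal L$ be the set of $1$-Lipschitz functions $\mathbb R^d\to[0,1]$. For an absolutely continuous probability measure $\nu$, define
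$$D_K(\nu)=\sup_{\varphi\in\mathcal L}\big[\operatorname{Var}_\nu\varphi-K\nu(|\nabla\varphi|^2)\big].$$
Our induction hypothesis is
$$H(\kappa,K,\ell):\qquad \mathbb E\,D_K(\pi_1)\le e^{-\ell}\ \text{ for every $\kappa$-protocol.}$$

Given $\ell\ge1$, put $R=\sqrt d+2\sqrt\ell$, so that $\gamma(|x|>R)\le e^{-2\ell}$. Call a nonnegative random variable *negligible* if its mean is at most $(d+\ell)^Ce^{-\ell}$. For $0\le p\le6$, Cauchy–Schwarz shows that $|X|^p1_{|X|>R}$ is negligible. Consequently,
$$U\in[0,1]\text{ negligible}\quad\Longrightarrow\quad U|X|^p\text{ negligible}.\tag{1}$$

### A.2 Short Time Intervals

**Lemma 1.** *Let $s<t$ and $0<\theta\le1$ satisfy $32\kappa^2(t-s)R^2\ell\le\theta^2$. There is a random variable $\zeta\ge0$ with $\mathbb E\zeta\le6e^{-\ell}$ such that, simultaneously for all measurable $h:\mathbb R^d\to[0,1]$,*
$$\pi_t(h)\le e^\theta\pi_s(h)+\zeta,\qquad\pi_s(h)\le e^\theta\pi_t(h)+\zeta.$$

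*Proof.* Put $\Lambda=L_t/L_s$ and $\bar\Lambda=\pi_s(\Lambda)$, so that $d\pi_t/d\pi_s=\Lambda/\bar\Lambda$. Both inequalities hold with
$$\zeta=\pi_s\big((\Lambda-e^\theta\bar\Lambda)_++(\bar\Lambda-e^\theta\Lambda)_+\big)/\bar\Lambda.$$
Given $\mathcal F_s$, the observations up to time $t$ have density $\bar\Lambda$ with respect to $P_0$. By convexity of the positive part,
$$\mathbb E[\zeta\mid\mathcal F_s]\le2\iint P_x\Big(\log\frac{\Lambda(x)}{\Lambda(x')}>\theta\,\Big|\,\mathcal F_s\Big)\pi_s(dx)\pi_s(dx').$$
Under $P_x$, the logarithm equals $M+\langle M\rangle/2$ for a continuous martingale with $\langle M\rangle\le\kappa^2(t-s)|x-x'|^2$. If $|x|,|x'|\le R$, this bound is at most $\theta^2/(8\ell)$, so the probability is at most $e^{-\ell}$. The remaining pairs have expected mass at most $2e^{-2\ell}$. ∎

### A.3 From the Poincaré Inequality to the Covariance

We first allow unbounded test functions. For $K\le2$, put
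$$\operatorname{err}(\nu)=R^4D_K(\nu)+\nu(|x|^41_{|x|>R}).$$
Every locally Lipschitz $\varphi$ with $|\nabla\varphi(x)|\le R+|x|$ satisfies
$$\sqrt{\operatorname{Var}_\nu\varphi}\le\sqrt{K\nu(|\nabla\varphi|^2)}+6\sqrt{\operatorname{err}(\nu)}.\tag{2}$$
To see this, let $\varphi_R$ be $\varphi$ composed with projection onto the ball of radius $R$. It is $2R$-Lipschitz with oscillation at most $4R^2$. Rescaling it into $\mathcal L$ gives $\operatorname{Var}_\nu\varphi_R\le K\nu(|\nabla\varphi|^2)+16\operatorname{err}(\nu)$. Finally, $|\varphi-\varphi_R|\le2|x|^21_{|x|>R}$.

**Lemma 2.** *There is an absolute $c_1\in(0,1]$ with the following property. Suppose $H(\kappa,K,\ell)$ holds, $K\le2$, $\varepsilon\le1$ and $\kappa\sqrt\ell\le c_1\varepsilon$. Then, for every $\kappa$-protocol, the indicator of $\|\operatorname{Cov}\pi_1-I\|>\varepsilon$ is negligible.*

*Proof.* The filtering equation (Liptser and Shiryaev, 2001, Chapter 8) states that, for $\varphi$ of polynomial growth,
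$$d\pi_t(\varphi)=\operatorname{Cov}_{\pi_t}(\varphi,f_t)\cdot d\tilde Z_t,$$
where $\tilde Z_t=Z_t-\int_0^t\pi_s(f_s)ds$ is a Brownian motion. Write $\bar x=x-\pi_t(x)$, $\bar f=f_t-\pi_t(f_t)$ and $\Sigma_t=\operatorname{Cov}\pi_t$. Itô's formula gives
$$d\Sigma_t=\sum_jT_j\,d\tilde Z_j-\Gamma\Gamma^\top dt,\qquad T_j=\pi_t(\bar x\bar x^\top\bar f_j),\quad\Gamma=\pi_t(\bar x\bar f^\top).$$

Call $t$ *good* if $\operatorname{err}(\pi_t)\le1$. By stopping and Markov's inequality, the indicator that $t$ is bad is negligible, uniformly in $t$. We split both integrals into good and bad times.

*Good times.* Here $\pi_t(|x|)\le2R$. Applying (2) to linear functionals of $x$ and of $f_t/\kappa$ gives
$$\|\Sigma_t\|\le64,\qquad\|\operatorname{Cov}_{\pi_t}f_t\|\le64\kappa^2.$$
Hence $\|\Gamma\Gamma^\top\|\le C\kappa^2\le\varepsilon/4$ when $c_1$ is small.

For a $d\times k$ matrix $M$ of Frobenius norm one, put $\varphi_M=\bar x^\top M\bar f$. Its gradient is $M\bar f+(\nabla f_t)^\top M^\top\bar x$. This has norm at most $4\kappa(R+|x|)$ and mean square at most $256\kappa^2$. Applying (2) to $\varphi_M/(4\kappa)$ gives $\operatorname{Var}_{\pi_t}\varphi_M\le C\kappa^2$. For every unit vector $v$, it follows that
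$$\sum_j|T_jv|^2=\sup_M\operatorname{Cov}_{\pi_t}(v\cdot x,\varphi_M)^2\le C\kappa^2.$$

A symmetric $d\times d$ matrix Itô integral on $[0,1]$ with $\|\sum_jT_j^2\|\le\sigma^2$ has norm above $r$ with probability at most $2de^{-r^2/(2\sigma^2)}$. This follows from Itô's formula for the trace exponential; see Bacry et al. (2018). For small $c_1$, the good part of the martingale therefore exceeds $\varepsilon/4$ with probability at most $2de^{-\ell}$.

*Bad times.* At all times,
$$\sum_j\|T_j\|_F^2\le C\kappa^2\pi_t(|x|^6),\qquad\|\Gamma\Gamma^\top\|\le C\kappa^2\pi_t(|x|^4).$$
By (1) and the Itô isometry, the bad part of the martingale has mean square at most $\kappa^2(d+\ell)^Ce^{-\ell}$. The bad part of the drift has mean norm at most the same quantity. Since $\kappa\le\varepsilon\le1$, Markov's inequality at level $\varepsilon/4$ completes the proof. ∎

### A.4 A Resampling Chain

Fix a law $\nu$ with finite second moment. In this subsection, let $X\sim\nu$ and $Y=X+\xi$. Let $X'$ be a conditionally independent copy of $X$ given $Y$. The operator $G\varphi(x)=\mathbb E[\varphi(X')\mid X=x]$ is a self-adjoint, positive semidefinite contraction on $L^2(\nu)$. Its Dirichlet form is
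$$\mathcal E(\varphi)=\langle\varphi,(I-G)\varphi\rangle=\mathbb E\operatorname{Var}(\varphi(X)\mid Y)=\tfrac12\mathbb E(\varphi(X)-\varphi(X'))^2.$$

Put $Q(A)=\mathcal E(1_A)=\Pr(X\in A,X'\notin A)$. This is subadditive under unions and unchanged by complementation. In the spirit of the $s$-conductance of Lovász and Simonovits (1993), define
$$w(A)=\min\{\nu(A),\nu(A^c)\}-60Q(A),\qquad W=\sup_Aw(A)\in[0,\tfrac12].$$
For $0<\varepsilon\le1/3$, set $q=(1+\varepsilon)/2$ and
$$\eta=\mathbb E\big[\|\operatorname{Cov}(X\mid Y)\|\,1\{\|\operatorname{Cov}(X\mid Y)\|>q\}\big].$$

**Lemma 3.** *For every measurable set $A$, measurable $\varphi:\mathbb R^d\to[0,1]$ and integer $m\ge1$,*
$$Q(A)\le W-w(A)+C\eta,\tag{3}$$
$$\operatorname{Var}_\nu\varphi\le\frac2{1-\varepsilon}\mathcal E(\varphi)+C\big(W+m\eta+(2/3)^{2m}\big).\tag{4}$$

*Proof.* Put $s_k=\langle\varphi,G^k(I-G)\varphi\rangle\ge0$ and $g(y)=\mathbb E[\varphi(X)\mid Y=y]$. Then $\nabla g(y)=\operatorname{Cov}(\varphi(X),X\mid Y=y)$. The Gaussian Poincaré inequality and Cauchy–Schwarz give
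$$s_1=\mathbb E\operatorname{Var}(g(Y)\mid X)\le\mathbb E|\nabla g(Y)|^2\le qs_0+\eta.$$
Applying this to $G^j\varphi$ gives $s_{k+1}\le qs_k+\eta$ for even $k$. For odd $k$, the spectral theorem and Cauchy–Schwarz give
$$s_{k+1}^2\le s_ks_{k+2}\le s_k(qs_{k+1}+\eta).$$
If $s_{k+1}>qs_k$, dividing by $s_{k+1}$ yields $s_{k+1}\le qs_k+2\eta$. This last bound therefore holds for all $k$, and so $s_k\le q^ks_0+6\eta$.

Let $\psi=G^m\varphi$. Using $(1-z^m)^2\le1-z^{2m}$ on $[0,1]$, we obtain
$$\mathcal E(\psi)=s_{2m}\le q^{2m}\mathcal E(\varphi)+6\eta,\tag{5}$$
$$\nu((\varphi-\psi)^2)\le\operatorname{Var}_\nu\varphi-\operatorname{Var}_\nu\psi=\sum_{k<2m}s_k\le\frac{\mathcal E(\varphi)}{1-q}+12m\eta.\tag{6}$$

*Proof of (3).* Take $\varphi=1_A$ and $m=9$. For $t\in[1/3,2/3]$, let $A_t=\{\psi>t\}$. By (6),
$$\nu(A\triangle A_t)\le\nu(|\varphi-\psi|\ge\tfrac13)\le27Q(A)+C\eta.$$
Let $F$ be the event that $A$ separates $X$ from $X'$, or that $|\varphi-\psi|\ge1/3$ at one of them. Then $\Pr(F)\le56Q(A)+C\eta$. Outside $F$, no $A_t$ separates the two points. The average of $Q(A_t)$ over $t$ is therefore at most
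$$\tfrac32\,\mathbb E\big[|\psi(X)-\psi(X')|1_F\big]\le\tfrac32\sqrt{2\mathcal E(\psi)\Pr(F)}\le\frac{\Pr(F)}{224}+252\,\mathcal E(\psi).$$
By (5), this is at most $Q(A)/2+C\eta$. For some $t$, then, $W\ge w(A_t)\ge w(A)+3Q(A)-C\eta$, which gives (3).

*Proof of (4).* Subtract a median from $\psi$, and let $h$ be the positive or negative part of the result. The sets $\{h^2>t\}$ have mass at most $1/2$. Integrating the definition of $W$ over $t\in(0,1)$ gives
$$\nu(h^2)\le30\,\mathbb E|h(X)^2-h(X')^2|+W\le60\sqrt{2\mathcal E(\psi)\nu(h^2)}+W.$$
Thus $\operatorname{Var}_\nu\psi\le C(\mathcal E(\psi)+W)$. Combine this with (5) and (6). ∎

### A.5 Increasing the Scale

The next proof tracks a poorly connected set through time. It is analogous to expander pruning (Saranurak and Wang, 2019).

**Lemma 4.** *Suppose $H(\kappa/\sqrt2,K,\ell)$ holds, $K\le2$, $\varepsilon\le1/3$ and $\kappa\sqrt\ell\le c_1\varepsilon$. Then $D_{K/(1-\varepsilon)}(\pi_1)$ is negligible for every $\kappa$-protocol.*

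*Proof.* Let $n=\lceil32R^2\ell\rceil$ and $\nu_i=\pi_{i/n}$. Write $Q_i,w_i,W_i,\eta_i$ for the quantities of Section A.4 at $\nu_i$.

Lemma 2, applied to the stopped and zoomed protocol, shows that the indicator of $\|\operatorname{Cov}(X\mid\mathcal F_{i/n},Y)\|>q$ is negligible. This covariance has norm at most $\mathbb E[|X|^2\mid\mathcal F_{i/n},Y]$, so (1) makes $\eta_i$ negligible. Let $\zeta_i$ compare $\nu_i$ with $\nu_{i+1}$, using Lemma 1 with $\theta=1$. Then
$$r_i=\eta_i+\eta_{i+1}+\zeta_i+e^{-\ell}$$
is negligible.

Choose an $\mathcal F_{i/n}$-measurable set $A_i$ with $\nu_i(A_i)\le1/2$ and $w_i(A_i)\ge W_i-e^{-\ell}$. A measurable choice exists because the supremum may be taken over the countable algebra generated by rational boxes. By (3), both $Q_i(A_i)$ and $Q_{i+1}(A_{i+1})$ are at most $Cr_i$. Moreover,
$$Q_i(A)=\inf_{g:\mathbb R^d\to[0,1]}\int\mathbb E_\xi\big(1_A(x)-g(x+\xi)\big)^2\,\nu_i(dx),$$
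so Lemma 1 gives $Q_i(A_{i+1})\le Cr_i$ as well.

Let $A$ be $A_{i+1}$ or its complement, chosen so that $\nu_i(A)\le1/2$. The definition of $W_i$ gives
$$\max\{\nu_i(A),\nu_i(A_i)\}\le W_i+Cr_i.\tag{7}$$
Suppose that $W_i\le1/10$ and that $r_i$ is below a small absolute constant. Then $\nu_i(A\cup A_i)\le1/2$, and
$$W_i\ge w_i(A\cup A_i)\ge w_i(A_i)+\nu_i(A\setminus A_i)-60Q_i(A).$$
Hence $\nu_i(A\setminus A_i)\le Cr_i$. By Lemma 1,
$$W_{i+1}\le\nu_{i+1}(A)+e^{-\ell}\le\nu_{i+1}(A_i)+Cr_i.\tag{8}$$
After increasing $C$, the outer inequality in (8) also holds for larger $r_i$, because $W_{i+1}\le1/2$.

Posterior probabilities are martingales, so $\mathbb E[\nu_{i+1}(A_i)\mid\mathcal F_{i/n}]=\nu_i(A_i)$. Put $V_i=\min\{W_i,1/10\}$. We use (7) and (8) on the event $W_i\le1/10$, and $V_{i+1}\le V_i$ on its complement. This gives
$$\mathbb EV_{i+1}\le\mathbb EV_i+C\,\mathbb Er_i.$$
For $\nu_0=\gamma$, the operator $G$ has the Hermite polynomials as eigenfunctions and spectral gap $1/2$. Thus $Q_0(A)\ge\frac12\gamma(A)\gamma(A^c)$, and $W_0=0$. Summing over $i$ shows that $W_n\le5V_n$ is negligible.

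Finally, let $\pi^Y$ be the final posterior of the zoomed protocol. For all $\varphi\in\mathcal L$, the Dirichlet form at $\pi_1$ satisfies
$$\mathcal E(\varphi)\le\frac K2\,\pi_1(|\nabla\varphi|^2)+\mathbb E[D_K(\pi^Y)\mid\mathcal F_1].$$
The last term is negligible by hypothesis. Substitute this into (4) with $m=\lceil2\ell\rceil$. ∎

### A.6 Proof of Theorem 2

Let $\kappa=B$, and define
$$\kappa_j=2^{-j/2}\kappa,\qquad\ell_j=1.2^j\ell,\qquad\varepsilon_j=\frac{0.8^j\varepsilon}{16},\qquad K_j=\exp\Big(\frac\varepsilon2+2\sum_{i>j}\varepsilon_i\Big).$$
Then $K_j\le K_0=e^\varepsilon\le2$ and $K_{j+1}/(1-\varepsilon_{j+1})\le K_j$. We prove $H(\kappa_j,K_j,\ell_j)$ by downward induction.

*Large $j$.* Since $\kappa_j^2(d+\ell_j)\ell_j\to0$, Lemma 1 eventually applies to the whole interval $[0,1]$, with $\theta=\varepsilon/4$ and parameter $2\ell_j$. For $\varphi\in\mathcal L$, the Gaussian Poincaré inequality gives
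$$\operatorname{Var}_{\pi_1}\varphi\le e^\theta\gamma(|\nabla\varphi|^2)+\zeta\le e^{2\theta}\pi_1(|\nabla\varphi|^2)+3\zeta.$$
Thus $\mathbb ED_{K_j}(\pi_1)\le18e^{-2\ell_j}\le e^{-\ell_j}$.

*Inductive step.* Because $\sqrt{0.6}<0.8$, we have $\kappa_j\sqrt{\ell_{j+1}}\le c_1\varepsilon_{j+1}$ for all $j$ when $c$ is small. Lemma 4 gives
$$\mathbb ED_{K_j}(\pi_1)\le(d+\ell_{j+1})^Ce^{-1.2\ell_j}\le e^{-\ell_j},$$
provided $\ell$ is a sufficiently large multiple of $\log d$. The exponent $C$ does not depend on $j$.

This proves $H(\kappa,e^\varepsilon,\ell)$. After reducing $c$, the same argument proves $H(\kappa,e^\varepsilon,5\ell)$. Using the parameter $5\ell$, and increasing the constant in $\ell\ge C\log d$, we obtain from this and Lemma 2 that
$$\mathbb E\operatorname{err}(\pi_1)\le e^{-4\ell},\qquad\Pr(\|\operatorname{Cov}\pi_1-I\|>\varepsilon)\le e^{-4\ell}.$$
By Markov's inequality, $6\sqrt{\operatorname{err}(\pi_1)}\le e^{-\ell}$ except with probability $36e^{-2\ell}$. Inequality (2) completes the proof. ∎

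## Appendix B: The Hyperplane Task

We prove the four claims of Theorem 1. Let $\mathcal I(p)=\Phi'(\Phi^{-1}(p))$. For some absolute $C_0$,
$$p\sqrt{2\log(1/p)}\le C_0\,\mathcal I(p)\qquad(0<p\le\tfrac12),\tag{9}$$
because $p\sqrt{2\log(1/p)}/\mathcal I(p)$ is continuous and tends to one as $p\to0$.

**The mechanism $M_\mu$.** Draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$. Set $b=u\cdot x+\lambda\tau$, where $\tau$ is an independent standard Laplace variable and $\lambda=C_0/(\mu\sqrt d)$. This succeeds at accuracy $\lambda\log4$ with probability $3/4$.

The laws $P_x$ are mutually equivalent, so it suffices to consider events $A$ with $p(x)=P_x(A)\in(0,1)$. For a unit vector $v$,
$$\partial_vp=\mathbb E[1_AS],\qquad S=\operatorname{sign}(\tau)\,(u\cdot v)/\lambda.$$
The score $S$ is centred and satisfies $\mathbb Ee^{tS}\le e^{t^2/(2d\lambda^2)}$. Jensen's inequality conditional on $A$, optimized over $t$, gives
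$$|\partial_vp|\le\frac{p\sqrt{2\log(1/p)}}{\lambda\sqrt d}.$$
Apply this to whichever of $A$ and $A^c$ is less likely, and use (9). We get $|\partial_vp|\le\mu\mathcal I(p)$, so $\Phi^{-1}\circ p$ is $\mu$-Lipschitz.

**The lower bound for GDP.** Suppose the success probability is at least $1/2$ on every input. For $|x|\le1/\mu$, GDP implies $P_0(|u\cdot x-b|\le\alpha)\ge\Phi(-1)$. Average over $x$ uniform in this ball. Every unit projection of $x$ has density at most $C\mu\sqrt d$, so $\Phi(-1)\le C\alpha\mu\sqrt d$.

**The two-round protocol.** Query $Bx/\sqrt2$ to obtain $\hat x=x+\sqrt2N/B$, where $N\sim\gamma$. Next query the vector with entries $-B|x_j-\hat x_j|/\sqrt2$. The total budget is $B$. The second answer has entries $N'_j-|N_j|$, with independent $N'\sim\gamma$. Let $J$ index the largest entry, and let $z$ be its value. Output the $J$th basis vector and $b=\hat x_J$.

Given the second answer, $|N_J|$ has density proportional to $e^{-zr-r^2}$ on $r\ge0$. For $z>0$, it is therefore stochastically dominated by an exponential variable of rate $z$.

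For large $d$, each entry independently exceeds $\frac12\sqrt{\log d}$ with probability at least $d^{-1/2}$. Hence $z$ does so with probability at least $0.9$. The error $\sqrt2|N_J|/B$ is then at most $6\sqrt2/(B\sqrt{\log d})$ with probability at least $0.9-e^{-3}>3/4$. For bounded $d$, the first answer alone suffices after increasing $C$.

**The lower bound for protocols.** Let $\ell=C\log d$ be large enough for Theorem 2 and for $3e^{-\ell}\le d^{-2}$. Put $\varepsilon=(\alpha B\sqrt\ell)^{1/2}$. We may assume $\varepsilon\le1/2$, since otherwise the claim is trivial.

Run the protocol on $\sigma X$, where $X\sim\gamma$ and $\sigma=c\varepsilon/(B\sqrt\ell)$. As a protocol for $X$ it has budget $\sigma B$, so Theorem 2 applies. Given the seed and answers, define
$$z(x)=u\cdot x-b/\sigma,\qquad s=\alpha/\sigma=\varepsilon/c,\qquad\varphi=\operatorname{sign}(z)(|z|-s)_+.$$
The conditional success probability is $p=\pi(|z|\le s)$. The function $\varphi$ is $1$-Lipschitz, $|\varphi-z|\le s$, and $\pi(|\nabla\varphi|^2)=1-p$. On the event of Theorem 2,
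$$\sqrt{1-\varepsilon}-s\le\sqrt{\operatorname{Var}_\pi\varphi}\le\sqrt{e^\varepsilon(1-p)}+e^{-\ell}.$$
This gives $p\le4\varepsilon+2s+2e^{-\ell}$. The average success probability is therefore at most $C\varepsilon+3e^{-\ell}$, and some input does no better than the average. ∎

## Appendix C: Discontinuous Queries

*Proof of Theorem 3.* Fix a maximal $1$-separated subset of $\mathbb R^d$. A query $f$ of sensitivity $\Delta$ is $2\Delta$-Lipschitz on this set. By Kirszbraun's theorem, its restriction has a $2\Delta$-Lipschitz extension $\tilde f$ to $\mathbb R^d$. Every point is within distance one of the set, so $|f-\tilde f|\le3\Delta$ everywhere. We can choose $\tilde f$ measurably by adding rational points one at a time, always taking the admissible value of least norm.

Replace each $f_i$ by $\tilde f_i$, keeping the rules that choose the queries and output. This gives a protocol of Definition 3.1 with budget $2B$. On any input, the adaptive shifts between the two protocols have total squared length at most $9B^2$. The likelihood ratio of the original transcript to the modified one therefore has second moment at most $e^{9B^2}$.

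The original protocol succeeds at accuracy $C/(\mu\sqrt d)$ with probability at least $1/2$ on every input. Cauchy–Schwarz and Theorem 1(b) give
$$\frac14\le e^{9B^2}\left[C\left(\frac{B\sqrt{\log d}}{\mu\sqrt d}\right)^{1/2}+d^{-2}\right].$$
If $B\le\frac17\sqrt{\log d}$, the right side tends to zero as $d\to\infty$, since $9/49<1/4$. ∎

## Appendix D: Datasets of Bits

*Proof of Theorem 4.* Let $s\ge2$ and $m=2^s$. Index the entries of the dataset by the $s$-element subsets $T$ of $[m]$, so that $n=\binom ms\le2^{s^2}$. The functions $\chi_j(x)=\prod_{T\ni j}x_T$ are distinct nonconstant characters. Put $a=n^{-2}$. The mechanism outputs a uniform $J\in[m]$ and a sign $S$ that equals $\chi_J(x)$ with probability $(1+a)/2$.

*Privacy.* Let $x,x'$ differ at $T$, and put $p(\theta)=(1-\theta)P_x(A)+\theta P_{x'}(A)$. Every outcome has probability at least $1/(4m)$. Its probability changes by at most $a/m$, and only if $J\in T$. Hence, by (9) and $\log(m/s)\ge s/4$,
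$$|p'|\le4a\min\{p,1-p,s/m\}\le\frac{Ca}{\sqrt s}\,\mathcal I(p).$$
Integrating over $\theta$ shows that the mechanism is $\mu$-GDP with $\mu=Ca/\sqrt s$.

*Simulation.* It remains to show that an exact simulation has $B\ge a/4$. We may assume $B\le n^{-2}$. Pass to continuous time as in Section A.1, now centring each query to have mean zero on the cube. Then $f_t$ has sensitivity at most $B$, and $|f_t(x)|\le nB$.

Write $\mathbb E_0$ for expectation under the reference law, and $\hat h(j)$ for the Fourier coefficient of $h$ at $\chi_j$. Averaging over a uniform input gives
$$a=\mathbb E[S\chi_J(X)]\le\mathbb E_0\max_j|\hat L_1(j)|.$$
We have
$$L_1-1=\int_0^1f_t\cdot dZ_t+\int_0^1(L_t-1)f_t\cdot dZ_t.$$
At each $x$, the last integral has second moment at most $(e^{n^2B^2}-1)n^2B^2\le2n^4B^4$. By Parseval's identity, it contributes at most $2n^2B^2\le2B$ to the expected maximum.

For every $T$, applying Parseval's identity to the change in $f_t$ when $x_T$ is flipped gives
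$$\sum_{j\in T}|\hat f_t(j)|^2\le B^2/4.$$
At each time, split the coefficients $\hat f_t(j)$ into the $s$ largest in norm and the rest. The integrals of the first group have total second moment at most $B^2/4$, so they contribute at most $B/2$. Each integral of the second group has quadratic variation at most $B^2/(4s)$. Their expected maximum is at most $B\sqrt{2\log(2m)/(4s)}\le B$.

Thus $a\le4B$, and so $B\ge c\mu\sqrt s\ge c\mu(\log n)^{1/4}$. ∎
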